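# On the Polynomial Inapproximability of Maximum Quadratic Assignment, Assuming Near-Exponential Hardness of Noisy XOR

Claude

*Autonomous unpublished manuscript*

In the Maximum Quadratic Assignment Problem one is given symmetric non-negative $n\times n$ matrices $(w_{i,j})$ and $(d_{i,j})$, and seeks a permutation $\varphi$ maximizing $\sum_{i\ne j}w_{i,j}\,d_{\varphi(i),\varphi(j)}$. The problem has an $O(\sqrt n)$ approximation algorithm. We show that, for some constant $\epsilon>0$, it has no $n^{\epsilon}$ approximation algorithm, even for 0-1 matrices, under the following assumption. For some constant arity, some constant noise rate and some $\alpha>0$, noisy XOR (sparse LPN) instances with $N$ variables and $N\log^{\alpha}N$ equations cannot be told from random ones in time $2^{O(N(\log\log N)^2/\log N)}$. The assumption concerns Boolean constraints with a constant gap, and the polynomial gap is created by the reduction.

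The result follows from an unconditional reduction. Consider one-round games with any number $k$ of provers, who have at most $k$ strategies among them. An $n^\epsilon$ approximation algorithm for Maximum Quadratic Assignment estimates the value of such a game within a factor $O(Z^{\delta})$, where $Z$ is the size of the game's table and $\delta\to0$ as $\epsilon\to0$. The main step is a rigidity theorem for point-line incidence graphs over a product of finite fields. Its proof uses the polynomial Freiman–Ruzsa theorem.

*Key words:* hardness of approximation; quadratic assignment; maximum common edge subgraph; additive combinatorics

*MSC2000 Subject Classification:* Primary: 68Q17, 90C27; Secondary: 68W25, 11B75

---

## 1. Introduction

The *Maximum Quadratic Assignment Problem* (Max-QAP) asks for the best way to align two weighted graphs on $n$ vertices. In *0-1* Max-QAP the graphs $G$ and $H$ are unweighted, and we seek a bijection $\varphi:V(G)\to V(H)$ that maps as many edges as possible to edges. We write $\mathsf{Opt}(G,H)$ for the maximum. An $f(n)$ approximation algorithm runs in polynomial time and returns a solution worth at least $1/f(n)$ of the optimum.

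Nagarajan and Sviridenko [18] obtained the ratio $O(\sqrt n\log^2n)$ for Max-QAP, and $O(\sqrt n)$ for the 0-1 case. Makarychev, Manokaran and Sviridenko [14] removed the logarithms. This paper asks whether a polynomial loss is necessary. The lower bounds known from assumptions on satisfiability are all of the form $n^{o(1)}$. As far as we know, polynomial lower bounds have been derived only from assumptions in which a polynomial gap, or a polynomially large alphabet, is already present.

### 1.1 Our Results

We derive a polynomial lower bound from the near-exponential hardness of a Boolean problem with constant arity and constant gap.

An instance of *noisy $r$-XOR* with $N$ variables and density $\Delta$ consists of $\Delta N$ independent uniformly random $r$-tuples of distinct variables, each labelled by a bit. In the *null* distribution the labels are independent and uniform. In the *planted* distribution a uniformly random assignment is drawn, and each label is the XOR of its tuple, flipped independently with probability $\rho$.

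**HYPOTHESIS 1.1** *There are constants $r\ge3$, $0<\rho<1/2$ and $\alpha>0$ such that, at density $\lceil\log^\alpha N\rceil$, no randomized algorithm distinguishes the planted distribution from the null distribution with error $o(1)$ in time $2^{O(N(\log\log N)^2/\log N)}$.*

We prove that **under Hypothesis 1.1 there is a constant $\epsilon>0$ such that 0-1 Max-QAP has no $n^\epsilon$ approximation algorithm** (Corollary 3.1). In particular, hardness of noisy XOR for time $2^{N/\log^{0.99}N}$ suffices. The same reduction applies to Goldreich's generator [11] with any predicate (Theorem 3.2).

Behind this is an unconditional, worst-case reduction (Theorem 3.1). Call a one-round game with $k$ provers *small* if the provers have at most $k$ different strategies among them. The verifier's predicate is arbitrary and is given by a table of size $Z$. For every $\delta>0$ there is an $\epsilon>0$ such that an $n^\epsilon$ approximation algorithm for 0-1 Max-QAP estimates the value of every small game within a factor $7Z^\delta$, in time polynomial in $Z$. The exponent $\epsilon$ does not depend on $k$. Thus a polynomial gap for these constraints of unbounded arity becomes a polynomial gap for a quadratic objective. The usual reduction from $k$ provers to two leaves a gap of at most $k$.

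The construction starts from two sets of strings of length $k$. We use the strings as slopes of lines over the ring $\mathbb F_q^k$, and take $G$ and $H$ to be the two point-line incidence graphs. Any permutation of the $k$ coordinates gives a way to align the graphs. We show that no other bijection does much better, in two steps.

**(1)** Apart from a negligible contribution, a bijection splits into large pieces on which it is affine over $\mathbb F_2$.

**(2)** A linear map that nearly preserves many directions induces an approximate automorphism of $\mathbb F_q^k$, and hence a permutation of the coordinates.

These steps are carried out in Section 2. Section 3 applies them to games and to noisy XOR. The gain comes from the fact that a permutation of $k$ coordinates stores about $k\log k$ bits, while the graphs have only $q^{O(k)}$ vertices.

Our exponent $\epsilon$ is far below $1/2$, and we do not prove NP-hardness. Section 4 discusses the hypothesis and the limits of the method.

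### 1.2 Related Work

The closest earlier result is that of Makarychev et al. [14]. They reduce Label Cover to Max-QAP and exclude the ratio $2^{\log^{1-\epsilon}n}$ unless NP has randomized quasi-polynomial algorithms. Max-QAP contains Densest $k$-Subgraph [18]. It therefore inherits the bounds that Manurangsi [15] derived from ETH and Gap-ETH, namely $n^{1/(\log\log n)^c}$ and every ratio $n^{o(1)}$. Dinur [9] derived from Gap-ETH a trade-off between $\epsilon$ and the time needed to approximate Label Cover within $n^\epsilon$. That time bound is polynomial for each fixed $\epsilon$.

Polynomial hardness of Max-QAP does follow from the Projection Games Conjecture [17], through [14], and from the Dense versus Random conjecture [2, 6]. It also follows from the conjectured hardness of certain random constraint systems with polynomially large alphabet and arity [3], or of detecting correlation between two random graphs [8]. Some of these assumptions give much larger exponents than ours.

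Random constraint systems were introduced as a basis for inapproximability by Feige [10], and planted noisy XOR by Alekhnovich [1]. O'Donnell, Wright, Wu and Zhou [19] used random 3-XOR to obtain a constant gap for approximate graph isomorphism.

Several ingredients of our proof come from earlier work. Storing a block of an assignment in the image of one vertex, and guessing how often each block value occurs, is an idea of Cygan et al. [7]. Samorodnitsky [20] combined the Balog–Szemerédi–Gowers theorem with a Freiman-type theorem to find affine pieces of a function. The passage from incidences to approximate rings, and the pigeonhole argument that writes an element as a quotient of differences, come from sum-product theory [5, 21]. We rely on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [12].

## 2. From Overlap to Maximum Quadratic Assignment

Let $\Sigma$ be an alphabet with $|\Sigma|\geq 2$, and let $\mathcal A,\mathcal B\subseteq\Sigma^k$. For a string $b$ and a permutation $\pi$ of $[k]$, put $(b\circ\pi)_i=b_{\pi(i)}$. Write $\mathrm{dist}$ for Hamming distance. For $\eta\ge0$, the *$\eta$-overlap* of $\mathcal A$ and $\mathcal B$ is

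$$\mathrm{ov}_\eta=\max_{\pi}\ \bigl|\{a\in\mathcal A:\ \mathrm{dist}(a,b\circ\pi)\le\eta k\text{ for some }b\in\mathcal B\}\bigr| .$$

Fix $0<\eta\le1/2$. We shall construct graphs $G,H$ and a number $T$ such that

$$T\cdot\mathrm{ov}_0\ \le\ \mathsf{Opt}(G,H)\ \le\ T\cdot(\mathrm{ov}_\eta+6).\tag{1}$$

Throughout this section the constants in $O(\cdot)$ are absolute, and "linear" and "subspace" refer to the field $\mathbb F_2$. We use three known results.

**Fact A** (Balog–Szemerédi–Gowers; [21, Theorem 2.29] with Ruzsa's triangle inequality). *Let $K\ge2$, and let $V_1,V_2,V_3\subseteq\mathbb F_2^d$ have at most $h$ elements each. If at least $h^2/K$ pairs in $V_1\times V_2$ have their sum in $V_3$, then some $V\subseteq V_1$ satisfies $|V|\ge h/K^{O(1)}$ and $|V+V|\le K^{O(1)}|V|$.*

**Fact B** (polynomial Freiman–Ruzsa; [12, Theorem 1.2]). *If $V\subseteq\mathbb F_2^d$ is non-empty and $|V+V|\le K|V|$, then $V$ is covered by at most $2K^{12}$ cosets of a subspace of size at most $|V|$.*

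**Fact C** (linearity test; [4]). *Let $f$ be a map between finite abelian groups. If $f(a+a')\ne f(a)+f(a')$ for a fraction $\xi<1/6$ of the pairs, then $f$ differs from some homomorphism on at most a fraction $2\xi$ of its domain.*

### 2.1 The Construction

Let $L=\lceil c_0/\eta\rceil$ and $\beta=1/L$, where $c_0\ge4$ is an absolute constant that we fix in Section 2.4. Thus $L\ge8$ and $\eta\ge4\beta$. Let $q$ be the least power of two with $q^{\beta^2}\ge8|\Sigma|$, and let $F=\mathbb F_q$ and $\bar F=F\cup\{\infty\}$. Note that $q^\beta\ge16^8$. Put

$$\omega=\lfloor q^{1-\beta}/|\Sigma|\rfloor\ \ge\ q^{1-\beta}/(2|\Sigma|)\ \ge\ q^{1-2\beta}.$$

The number of strings in $F^k$ that agree with a given string of $\bar F^k$ in at least $\zeta k$ positions is at most

$$2^kq^{(1-\zeta)k}\ \le\ \tfrac18\,q^{(1-\zeta+\beta)k}.\tag{2}$$

For $\zeta=3\beta$ this is at most $\omega^k/8$.

Let $\mathcal G$ be the group of maps $t\mapsto(a\tau(t)+b)/(c\tau(t)+d)$ on $\bar F$, where $ad\ne bc$ and $\tau$ is an automorphism of $F$. It has fewer than $q^4$ elements. An element other than the identity has at most $\sqrt q+1$ fixed points. Indeed, if it has three, then conjugation moves them to $0,1,\infty$, and the element becomes a non-trivial field automorphism.

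The maps in $\mathcal G$ are unwanted symmetries of the slopes. We suppress them by restricting the slopes to a suitable set.

**LEMMA 2.1** *In time $q^{O(1)}$ one can find $\Omega\subseteq F$ with $|\Omega|=\omega|\Sigma|$ such that every $\gamma\in\mathcal G$ other than the identity satisfies*
$$|\{t\in\Omega:\gamma(t)\in\Omega\}|\le q^{-\beta/2}|\Omega| .$$

PROOF. Denote the left-hand side by $c_\gamma$. Starting from the empty set, add elements one at a time, each time minimizing $\sum_{\gamma\neq\mathrm{id}}2^{c_\gamma}$.

Adding $t$ raises $c_\gamma$ by at most 2. It raises it only if $t$ lies in $\gamma(\Omega)\cup\gamma^{-1}(\Omega)$ or is fixed by $\gamma$. At most $4q^{1-\beta}$ elements do so, out of at least $q/2$ candidates. A random candidate therefore multiplies the sum by at most $1+24q^{-\beta}$ in expectation, and the best candidate does no worse.

There are at most $q^{1-\beta}$ steps, so the final sum is at most $q^4\exp(24q^{1-2\beta})$. Hence $c_\gamma\le36q^{1-2\beta}\le72q^{-\beta}|\Omega|\le q^{-\beta/2}|\Omega|$. □

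Fix an $\omega$-to-one map $\chi:\Omega\to\Sigma$, and apply it to strings coordinatewise. Define the sets of *slopes*

$$\mathcal X=\chi^{-1}(\mathcal A),\qquad\mathcal Y=\chi^{-1}(\mathcal B).$$

Let $E=(F^L)^k$ and $h=|E|$, so that $q^k=h^\beta$. A string $x\in F^k$ acts on $E$ by multiplying the $i$-th component by the scalar $x_i$.

The graph $G$ is bipartite. Its *points* are the pairs $(\lambda,\mu)\in E^2$, and its *lines* are the pairs $(x,z)\in\mathcal X\times E$. A point and a line are adjacent if

$$\mu=x\lambda+z .$$

So each point lies on exactly one line of each slope. The graph $H$ is defined in the same way from $\mathcal Y$. We pad both graphs with isolated vertices to $n=2h^2$ vertices, and set $T=h^2\omega^k$.

**PROPOSITION 2.1** $\mathsf{Opt}(G,H)\ge T\cdot\mathrm{ov}_0$.

PROOF. Let $\pi$ attain $\mathrm{ov}_0$. Exactly $\omega^k\mathrm{ov}_0$ slopes $y\in\mathcal Y$ have $y\circ\pi\in\mathcal X$. Map the point $(\lambda\circ\pi,\mu\circ\pi)$ to $(\lambda,\mu)$. For each such $y$, map the line $(y\circ\pi,z\circ\pi)$ to $(y,z)$. Extend this map to a bijection. Each of these slopes gives $h^2$ common edges. □

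### 2.2 Affine Pieces

For the upper bound in (1), fix any bijection $\varphi:V(G)\to V(H)$.

Some lines of $G$ may be mapped to points of $H$. There are at most $q^kh$ lines, and a point has degree at most $q^k$. So these lines account for at most $q^{2k}h\le T$ common edges.

Every other common edge joins a point mapped to a point and a line mapped to a line. Suppose that $u$ and $\varphi(u)$ are both points. Let $S(u)$ be the set of pairs $(x,y)\in\mathcal X\times\mathcal Y$ such that $\varphi$ maps the line of slope $x$ through $u$ to the line of slope $y$ through $\varphi(u)$. It remains to bound $\sum_u|S(u)|$.

Since $\varphi$ is a bijection, distinct pairs in $S(u)$ differ in both components. Call $u$ *rich* if $|S(u)|>\omega^k$. The points that are not rich contribute at most $T$ to the sum.

**LEMMA 2.2** *Every set of at least $h^{2-\beta}$ rich points has a subset $A$ with $|A|\ge h^{2-O(\beta)}$ on which $\varphi(u)=\Psi u+c$, for a linear bijection $\Psi$ of $E^2$ and some $c\in E^2$.*

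PROOF. Let $u$ be rich. By (2) we can greedily choose three pairs $(x^j,y^j)\in S(u)$ such that any two of the $x^j$ agree in fewer than $3\beta k$ positions, and so do any two of the $y^j$. Indeed, each chosen pair excludes at most $\omega^k/4$ pairs. There are at most $q^{6k}=h^{6\beta}$ possible triples, so one triple serves at least $h^{2-7\beta}$ of the given points. We keep only these points.

Put $d^j=(x^j,y^j)\in F^{2k}$. If $u=(\lambda,\mu)$ and $\varphi(u)=(\lambda',\mu')$, put $\hat\lambda=(\lambda,\lambda')$ and $\hat\mu=(\mu,\mu')$, both in $(F^L)^{2k}$. Define

$$z_j(u)=\hat\mu+d^j\hat\lambda\qquad(j=1,2,3).$$

The first half of $z_j(u)$ identifies a line of $G$ of slope $x^j$, and the second half identifies the image of that line. Hence $z_j$ takes at most $h$ values.

Let $J\subseteq[2k]$ be the set of positions at which $d^1,d^2,d^3$ are not all distinct. Then $|J|\le18\beta k$. So there is a set $A_1$ of at least $h^{2-43\beta}$ points on which the restriction of $(\hat\lambda,\hat\mu)$ to $J$ is constant. On the positions outside $J$ define

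$$v_1=(d^2+d^3)z_1,\qquad v_2=(d^3+d^1)z_2,\qquad v_3=(d^1+d^2)z_3 .$$

Then $v_1+v_2=v_3$. Outside $J$, the map $(\hat\lambda,\hat\mu)\mapsto(v_1,v_2)$ is a linear bijection. Thus any two of $v_1,v_2,v_3$ determine a point of $A_1$. Let $V_j$ be the set of values of $v_j$ on $A_1$, so that $|V_j|\le h$.

Call a value of $v_1$ *frequent* if at least $|A_1|/(2h)$ points of $A_1$ attain it. At least half of the points have a frequent value. Apply Fact A to the set of frequent values, $V_2$ and $V_3$, and then apply Fact B. We obtain a subspace $P$ with $|P|\le h$, and a coset $X$ of $P$ that contains at least $h^{1-O(\beta)}$ frequent values. Therefore at least $h^{2-O(\beta)}$ points have $v_1\in X$.

For a coset $X'$ of $P$, let $e(X')$ be the number of these points with $v_2\in X'$. We have $e(X')\le|V_2\cap X'|\cdot|V_3\cap(X+X')|$. By the Cauchy–Schwarz inequality, $\sum_{X'}\sqrt{e(X')}\le h$. Hence

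$$\max_{X'}e(X')\ \ge\ \Bigl(\frac1h\sum_{X'}e(X')\Bigr)^2\ \ge\ h^{2-O(\beta)} .$$

Returning to the original coordinates, we find at least $h^{2-O(\beta)}$ pairs $(u,\varphi(u))$ in one coset of a subspace $Y\subseteq E^2\times E^2$, where $|Y|=|P|^2\le h^2$.

These pairs have distinct first components and distinct second components. So the kernels $Y_1,Y_2$ of the two projections $Y\to E^2$ have size at most $h^{O(\beta)}$. Let $Y'$ be a complement of $Y_1+Y_2$ in $Y$. Both projections are injective on $Y'$, so $Y'$ is the graph of a linear isomorphism between two subspaces of $E^2$. Extend it to a linear bijection $\Psi$. The index of $Y'$ in $Y$ is at most $h^{O(\beta)}$, so one coset of $Y'$ contains at least $h^{2-O(\beta)}$ of the pairs. Their first components form the set $A$. □

### 2.3 Linear Maps that Preserve Many Directions

In this subsection, dimensions and ranks are those over $\mathbb F_2$ divided by $L\log_2q$. Thus $\dim E=k$, and multiplication by $x\in F^k$ has rank $|x|$, the number of non-zero entries of $x$.

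For $x\in\bar F^k$, let $\ell_x\subseteq E^2$ be the subspace defined by $\mu_i=x_i\lambda_i$ when $x_i\ne\infty$, and by $\lambda_i=0$ when $x_i=\infty$. The function $\partial(U,U')=k-\dim(U\cap U')$ is a metric on the subspaces of dimension $k$. It is invariant under linear bijections, and $\partial(\ell_x,\ell_{x'})=\mathrm{dist}(x,x')$.

**LEMMA 2.3 (RIGIDITY)** *Let $\Psi$ be a linear bijection of $E^2$, and let $\kappa\ge\beta k$. Let $\Gamma\subseteq F^k\times F^k$ be a set of pairs $(x,y)$ with $\partial(\Psi\ell_x,\ell_y)\le\kappa$. Suppose that the set $\Gamma_1$ of first components has more than $\omega^k$ elements. Then there are a permutation $\pi$ of $[k]$, maps $\gamma_1,\dots,\gamma_k\in\mathcal G$, and a set of at most $\omega^k$ exceptional strings, with the following property. For every $(x,y)\in\Gamma$ with $x$ not exceptional,*
$$y_{\pi(i)}=\gamma_i(x_i)\quad\text{for all but }O(\kappa)\text{ indices }i .$$

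PROOF. Call $\partial(\Psi\ell_x,\ell_y)$ the *defect* of $(x,y)$. Changing one entry of $x$ or $y$ changes the defect by at most 1. If $(x,y)$ and $(x',y')$ have defect $O(\kappa)$, then the triangle inequality gives

$$|\mathrm{dist}(x,x')-\mathrm{dist}(y,y')|=O(\kappa).\tag{3}$$

**Step 1 (Normalization).** By (2), $\Gamma$ contains three pairs whose first components pairwise agree in fewer than $3\beta k$ positions. By (3), their second components pairwise agree in $O(\kappa)$ positions. Change $O(\kappa)$ entries so that, in every position, the three first components are distinct and the three second components are distinct. The defects remain $O(\kappa)$.

The group $GL_2(F)$ acts linearly on each component $F^L\times F^L$ of $E^2$. On slopes it acts by fractional linear maps, and this action is 3-transitive. We change coordinates in this way in each component of the domain and of the range of $\Psi$. We may then assume that the three pairs are the pairs of constant strings $(0,0)$, $(\infty,\infty)$ and $(1,1)$. It suffices to prove the lemma in the new coordinates, because the coordinate changes can be absorbed into the maps $\gamma_i$.

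Declare $x\in\Gamma_1$ exceptional if it now has at least $3\beta k$ infinite entries. By (2) there are at most $\omega^k/8$ such strings. If $(x,y)\in\Gamma$ and $x$ is not exceptional, then $y$ has $O(\kappa)$ infinite entries, by (3). Replace the infinite entries of $x$ and $y$ by zeros, and let $\Gamma'\subseteq F^k\times F^k$ be the set of pairs so obtained. These pairs have defect $O(\kappa)$, and it suffices to prove the conclusion for them. The replacement is at most $2^k$-to-one on strings, so the set $\Gamma_1'$ of first components satisfies

$$|\Gamma_1'|\ \ge\ \tfrac78\,\omega^k2^{-k}\ \ge\ q^{(1-3\beta)k}.\tag{4}$$

Write $\Psi(\lambda,\mu)=(\Psi_{11}\lambda+\Psi_{12}\mu,\ \Psi_{21}\lambda+\Psi_{22}\mu)$. For $x,y\in F^k$, the defect of $(x,y)$ is the rank of

$$\Psi_{21}+\Psi_{22}\,x+y\,\Psi_{11}+y\,\Psi_{12}\,x .$$

The defect of $(\infty,\infty)$ is the rank of $\Psi_{12}$. So the three special pairs show that $\Psi_{21}$, $\Psi_{12}$ and $\Psi_{11}+\Psi_{22}$ have rank $O(\kappa)$. Since $\Psi$ is onto, $\Psi_{11}$ has rank $k-O(\kappa)$. It therefore differs from a linear bijection $R$ of $E$ by a map of rank $O(\kappa)$.

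On the ring $F^k\times F^k$ define

$$\|(x,y)\|=\operatorname{rank}(Rx+yR).$$

Every pair in $\Gamma'$ has norm $O(\kappa)$. The norm has four properties.

(i) The norm of a sum or of a product is at most the sum of the two norms. For products, use $Rxx'+yy'R=(Rx+yR)x'+y(Rx'+y'R)$.

(ii) An invertible pair has the same norm as its inverse, since $Rx^{-1}+y^{-1}R=y^{-1}(Rx+yR)x^{-1}$.

(iii) Changing one entry changes the norm by at most 1.

(iv) $\bigl||x|-|y|\bigr|\le\|(x,y)\|$, since $Rx$ has rank $|x|$ and $yR$ has rank $|y|$.

**Step 2 (An approximate homomorphism).** We claim that for *every* $x\in F^k$ there is a string $\theta(x)\in F^k$ with $\|(x,\theta(x))\|=O(\kappa)$.

By (4), the map $(a,c)\mapsto a+xc$ on $\Gamma_1'\times\Gamma_1'$ has a fiber of size at least $q^{(1-6\beta)k}$. Within a fiber, $c$ determines $a$. By (2), this fiber contains pairs $(a,c)$ and $(a',c')$ such that $c$ and $c'$ agree in fewer than $7\beta k$ positions. Put $s=a+a'$ and $t=c+c'$, so that $xt=s$.

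By (i) there are strings $s^*,t^*$ such that $(s,s^*)$ and $(t,t^*)$ have norm $O(\kappa)$. The string $t$ has $O(\kappa)$ zeros, and by (iv) so does $t^*$. Replace these zeros by ones to get an invertible pair $(\tilde t,\tilde t^*)$. By (i)–(iii), the pair $(s/\tilde t,\ s^*/\tilde t^*)$ has norm $O(\kappa)$. Its first component differs from $x$ in $O(\kappa)$ positions. So $\theta(x)=s^*/\tilde t^*$ proves the claim.

Write $y\approx y'$ if $\mathrm{dist}(y,y')=O(\kappa)$. If $\|(x,y)\|=O(\kappa)$, then $(0,y+\theta(x))$ has norm $O(\kappa)$, and (iv) gives $y\approx\theta(x)$. In particular this holds for the pairs in $\Gamma'$. Together with (i), it also gives

$$\theta(x+x')\approx\theta(x)+\theta(x'),\qquad\theta(xx')\approx\theta(x)\theta(x')\qquad\text{for all }x,x'\in F^k.\tag{5}$$

**Step 3 (An exact homomorphism).** Let $\xi_p$ be the fraction of pairs on which the $p$-th coordinate $\theta_p$ is not additive. By (5), $\sum_p\xi_p=O(\kappa)$. If $\xi_p<1/6$, let $\psi_p$ be the additive map given by Fact C. Otherwise let $\psi_p=0$. In both cases $\psi_p$ and $\theta_p$ differ on at most a fraction $6\xi_p$ of the strings. So $\psi=(\psi_p)_p$ is additive, and the average of $\mathrm{dist}(\theta(x'),\psi(x'))$ over $x'\in F^k$ is $O(\kappa)$.

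For fixed $x$, average the relation $\theta(x)\approx\theta(x+x')+\theta(x')$ over $x'$. This gives $\theta(x)\approx\psi(x)$ for every $x$. Hence $\psi(xx')\approx\psi(x)\psi(x')$ for all $x,x'$.

The expression $\psi_p(xx')+\psi_p(x)\psi_p(x')$ is additive in each argument. It therefore either vanishes identically or is non-zero on at least a quarter of the pairs. So it vanishes identically for all but $O(\kappa)$ indices $p$. Set $\psi_p=0$ for the other indices. We still have $\theta(x)\approx\psi(x)$ for every $x$.

Now each $\psi_p:F^k\to F$ is additive and multiplicative. If it is not zero, its kernel is a prime ideal of $F^k$. In that case $\psi_p(x)=\tau_p(x_{\iota(p)})$ for an index $\iota(p)$ and an automorphism $\tau_p$ of $F$.

Let $I$ be the set of indices that are not of the form $\iota(p)$, and let $\mathbf 1_I$ be its indicator string. Then $\psi(\mathbf 1_I)=0$, so $|\theta(\mathbf 1_I)|=O(\kappa)$. By (iv), $|I|=O(\kappa)$. For each $i\notin I$ choose $\pi(i)$ with $\iota(\pi(i))=i$, and put $\gamma_i=\tau_{\pi(i)}$. Extend $\pi$ to a permutation, and choose the remaining $\gamma_i$ arbitrarily. Every $(x,y)\in\Gamma'$ has $y\approx\psi(x)$, which is the required conclusion. □

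### 2.4 Counting Common Edges

Apply Lemma 2.2 repeatedly, each time removing the set that it produces. This partitions the rich points into *pieces* and a remainder of fewer than $h^{2-\beta}$ points. A point has degree at most $h^\beta$, so the remainder contributes at most $h^2\le T$ common edges.

**PROPOSITION 2.2** *Every piece $A$ satisfies $\sum_{u\in A}|S(u)|\le|A|\,\omega^k(\mathrm{ov}_\eta+3)$.*

PROOF. Let $\varphi(u)=\Psi u+c$ on $A$. Let $\Gamma$ be the set of pairs that belong to $S(u)$ for at least $|A|q^{-2k}$ points $u\in A$. The other pairs contribute at most $|A|$ to the sum. Each $S(u)$ contains at most $|\Gamma_1|$ pairs of $\Gamma$, because its pairs have distinct first components. It is therefore enough to show that

$$|\Gamma_1|\le\omega^k(\mathrm{ov}_\eta+2).$$

We may assume that $|\Gamma_1|>\omega^k$.

Let $(x,y)\in\Gamma$. At least $h^{2-O(\beta)}$ points $u\in A$ have $(x,y)\in S(u)$. There are $h$ lines of slope $x$, so at least $h^{1-O(\beta)}$ of these points lie on one line. Their images lie on one line of slope $y$. Taking differences, we get $|\Psi\ell_x\cap\ell_y|\ge h^{1-O(\beta)}$, that is, $\partial(\Psi\ell_x,\ell_y)=O(\beta k)$.

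So Lemma 2.3 applies with $\kappa=O(\beta k)$, and the number of indices at which its conclusion may fail is $O(\beta k)$. We now fix $c_0$ so large that this number is at most $\eta k/4$. Call an index $i$ *twisted* if $\gamma_i$ is not the identity. There are at most $\omega^k$ exceptional strings, and we count the other strings $x\in\Gamma_1$ in two cases.

Suppose that at most $3\eta k/4$ indices are twisted. Then $x$ is within distance $\eta k$ of $y\circ\pi$ for some $y\in\mathcal Y$. So $\chi(x)\in\mathcal A$ is within distance $\eta k$ of $\chi(y)\circ\pi$, where $\chi(y)\in\mathcal B$. There are at most $\omega^k\mathrm{ov}_\eta$ such strings $x$.

Suppose that more than $3\eta k/4$ indices are twisted. Then $x\in\Omega^k$ has at least $\eta k/2$ twisted indices $i$ with $\gamma_i(x_i)\in\Omega$. By Lemma 2.1, the number of such strings is at most

$$2^k|\Omega|^kq^{-\beta\eta k/4}\ \le\ \omega^k\bigl(2|\Sigma|q^{-\beta^2}\bigr)^k\ \le\ \omega^k .\qquad\square$$

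The pieces have at most $h^2$ points in total, so they contribute at most $T(\mathrm{ov}_\eta+3)$ common edges. The lines mapped to points, the points that are not rich, and the remainder contribute at most $T$ each. This proves (1). Since $n=2q^{2Lk}$ and $q\le2(8|\Sigma|)^{L^2}$, we obtain the following.

**THEOREM 2.1** *For every $0<\eta\le1/2$ there is a constant $C=O(\eta^{-3})$ with the following property. Given $\mathcal A,\mathcal B\subseteq\Sigma^k$ with $|\Sigma|\geq2$, one can construct graphs $G,H$ on $n\le|\Sigma|^{Ck}$ vertices and a number $T>0$, deterministically and in time polynomial in $n$, such that*
$$T\cdot\mathrm{ov}_0\le\mathsf{Opt}(G,H)\le T\cdot(\mathrm{ov}_\eta+6).$$
*The numbers $n$ and $T$ depend only on $\eta$, $|\Sigma|$ and $k$.*

## 3. Games with Many Provers

A *game* has $k$ provers and a parameter $\sigma\ge2$. Prover $i$ has a non-empty question set $Q_i\subseteq[\sigma]$ and a non-empty answer set $\Lambda_i\subseteq[\sigma]$. A *transcript* is a string $((s_1,a_1),\dots,(s_k,a_k))$ with $s_i\in Q_i$ and $a_i\in\Lambda_i$. The game is specified by an arbitrary set $\mathcal A$ of *winning* transcripts, given as a table of size $Z=\sigma^{2k}$.

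A *strategy* of prover $i$ is a function $f_i:Q_i\to\Lambda_i$. A transcript is *consistent* with $(f_1,\dots,f_k)$ if $a_i=f_i(s_i)$ for all $i$. The *value* of the game is the largest number of winning transcripts consistent with one tuple of strategies. Up to normalization, this is the usual winning probability when the questions are uniform on a given set of tuples.

The game is *small* if the set $\mathcal F$ of all strategies of all provers has at most $k$ elements. For example, for fixed $\sigma$ every game with sufficiently many provers is small.

**THEOREM 3.1** *For every $\delta>0$ there is an $\epsilon>0$ with the following property. If 0-1 Max-QAP has an $n^\epsilon$ approximation algorithm, then in time polynomial in $Z$ one can compute, for any small game of value $v$, a number $\hat v$ with $v\le\hat v\le7Z^\delta v$.*

PROOF. We may assume that $\mathcal A$ is non-empty, so that $v\ge1$. Let $\Sigma=[\sigma]^2$. Choose $\eta\le1/2$, depending only on $\delta$, such that

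$$\sum_{j\le\eta k}\binom kj\sigma^j\le Z^{\delta/2}.$$

This is possible because the sum is at most $2^{\mathrm H_2(\eta)k}\sigma^{\eta k}$, where $\mathrm H_2$ is the binary entropy. Let $C$ be the constant of Theorem 2.1 for this $\eta$, and put $\epsilon=\delta/(2C)$.

Enumerate the multisets $\{f_1,\dots,f_k\}$ of $k$ elements of $\mathcal F$. Since the game is small, there are at most $\binom{2k-1}{k}\le Z$ of them. For each one, let $\mathcal B\subseteq\Sigma^k$ be the Cartesian product of the graphs of $f_1,\dots,f_k$, taken in any order. The multiset of an optimal tuple of strategies gives $\mathrm{ov}_0\ge v$.

We claim that every multiset gives $\mathrm{ov}_\eta\le Z^{\delta/2}v$. Fix $\pi$. Let $f_i'$ be a strategy of prover $i$ that agrees with $f_{\pi(i)}$ on each question of $Q_i$ at which $f_{\pi(i)}$ is defined and takes a value in $\Lambda_i$. Consider a winning transcript within distance $\eta k$ of $b\circ\pi$ for some $b\in\mathcal B$. It is consistent with a tuple obtained from $(f_1',\dots,f_k')$ by replacing at most $\eta k$ strategies by constant functions. There are at most $Z^{\delta/2}$ such tuples, and each is consistent with at most $v$ winning transcripts. This proves the claim.

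For each multiset, construct $G$ and $H$ by Theorem 2.1 and run the approximation algorithm. Let $\mathsf{Alg}$ be the largest value found. Since $n^\epsilon\le Z^{\delta/2}$,

$$Z^{-\delta/2}\,Tv\ \le\ \mathsf{Alg}\ \le\ T(Z^{\delta/2}v+6)\ \le\ 7Z^{\delta/2}\,Tv .$$

Output $\hat v=Z^{\delta/2}\mathsf{Alg}/T$. □

### 3.1 Application to Noisy XOR

We first turn a system of constraints into a small game that checks many constraints at once.

Consider $M$ constraints, each on $r$ variables over an alphabet $\Lambda$. Suppose that the variables are split into $g\le M$ blocks of at most $b$ variables each, that $|\Lambda|^{b+1}<2g$, and that each block meets at most $2rM/g$ constraints. Call a constraint *proper* if its variables lie in distinct blocks. Put $t=\lfloor g/(16r^2)\rfloor$.

**LEMMA 3.1** *For such a system there is a small game with $k=2g$ and $\sigma=\max\{b+1,|\Lambda|,\lceil M/g\rceil+1\}$ that has the following properties. It can be constructed in time polynomial in $Z$ and the size of the system.*

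*(i) If some assignment satisfies at least $M/2$ proper constraints, the value is at least $(M/4)^t/t!$.*

*(ii) If no assignment satisfies more than $sM$ constraints, the value is at most $(sM)^t/t!$.*

PROOF. Split the constraints into $g$ groups of at most $\lceil M/g\rceil$ constraints each. There is one prover for each block and one for each group. A block prover is asked a position in $[b]$ or an idle question, and answers with an element of $\Lambda$. A group prover is asked a position in $[\lceil M/g\rceil]$ or an idle question, and has only one possible answer. There are at most $|\Lambda|^{b+1}+1\le k$ strategies in all, so the game is small.

A *selection* is a set of $t$ proper constraints, no two of which share a block or a group. A selection, together with a satisfying assignment for each of its constraints, defines a winning transcript as follows. For each selected constraint, the prover of its group is asked the position of the constraint. The provers of its blocks are asked the positions of its variables, and answer with the chosen values. All other provers get the idle question and give a fixed answer. There are no other winning transcripts. The questions to the group provers determine the selection.

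The strategies of the block provers define an assignment, and every assignment arises in this way. A selection has at most one consistent winning transcript, and it has one only if the assignment satisfies all of its constraints. This gives (ii).

For (i), let the provers follow the given assignment and give the fixed answer when idle. A constraint shares a block or a group with at most $2r^2M/g+2M/g\le4r^2M/g$ constraints, including itself. Choose $t$ satisfied proper constraints one at a time. At every step at least $M/2-4r^2Mt/g\ge M/4$ choices are available. So at least $(M/4)^t/t!$ selections are satisfied. □

The lemma gives a gap that is polynomial in $Z$ only if $s$ is polynomially small in $\sigma$. A random XOR instance has $s\ge1/2$. We lower $s$ by placing several independent instances on the same tuples, and then use a hybrid argument.

Nothing here is special to XOR. For a predicate $f:\{0,1\}^r\to\{0,1\}$, define the planted distribution as in Section 1.1, with $f$ in place of XOR. The case $\rho=0$ is Goldreich's generator.

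**THEOREM 3.2** *For all constants $r\ge3$, $0\le\rho<1/2$ and $\alpha>0$ there is an $\epsilon>0$ with the following property. Suppose that 0-1 Max-QAP has an $n^\epsilon$ approximation algorithm. Then for every predicate $f$ of arity $r$, the planted and null distributions at density $\lceil\log^\alpha N\rceil$ can be distinguished with advantage $\Omega(1/\log\log N)$ in randomized time*
$$2^{O(N(\log\log N)^2/\log N)} .$$
*If $f$ is XOR, they can be distinguished with error $o(1)$ within the same time bound.*

PROOF. In this proof $N$ is large, and the constants may depend on $r$, $\rho$ and $\alpha$. Put

$$\Delta=\lceil\log^\alpha N\rceil,\qquad M=\Delta N,\qquad\nu=\tfrac12(\tfrac12-\rho)^2,\qquad m=\lceil(2+\ln\Delta)/\nu\rceil,\qquad s=\Delta^{-1/2}.$$

Thus $m=\Theta(\log\log N)$.

Suppose first that we have $M$ random tuples and $m$ vectors of labels for them. Define a constraint system over $\Lambda=\{0,1\}^m$. An assignment consists of $m$ Boolean assignments, one for each vector of labels. The constraint of a tuple is satisfied if, for at most $(\frac14+\frac\rho2)m$ indices $j$, the value of $f$ under the $j$-th assignment differs from the $j$-th label. We compare two cases.

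*All $m$ vectors are planted, independently.* By Hoeffding's inequality, the planted assignments violate a given constraint with probability at most $e^{-\nu m}=o(1)$. With probability $1-o(1)$ they satisfy at least $3M/4$ constraints.

*All $m$ vectors are uniform and independent.* A fixed assignment satisfies the constraints independently, each with probability at most $e^{-\nu m}$. Since $e/s\le e^{\nu m/2}$, it satisfies at least $sM$ constraints with probability at most

$$(e\cdot e^{-\nu m}/s)^{sM}\le e^{-\nu m\sqrt\Delta\,N/2}.$$

There are $2^{mN}$ assignments. So with probability $1-o(1)$ none of them satisfies $sM$ constraints.

Split the variables into $g=\lceil N/b\rceil$ fixed blocks of size at most $b=\lfloor\log_2N/(2m)\rfloor$. Then $|\Lambda|^{b+1}\le2^m\sqrt N<2g$. The number of constraints meeting a block is binomial with mean at most $rb\Delta$, and $b\Delta/\log N\to\infty$. By the Chernoff bound, with probability $1-o(1)$ every block meets at most $\frac32rb\Delta\le2rM/g$ constraints. A constraint is improper with probability $O(b/N)$, so with probability $1-o(1)$ fewer than $M/4$ constraints are improper.

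Apply Lemma 3.1. Its bounds for the two cases differ by the factor $(\sqrt\Delta/4)^t=2^{\Omega(g\log\log N)}$. Also $\sigma=(\log N)^{O(1)}$, so

$$Z=2^{O(g\log\log N)}=2^{O(N(\log\log N)^2/\log N)} .$$

The factor therefore exceeds $7Z^\delta$ for some $\delta>0$ that depends only on $r$, $\rho$ and $\alpha$. Take $\epsilon$ from Theorem 3.1. We obtain a test that runs in time $Z^{O(1)}$, and accepts with probability $1-o(1)$ in the first case and $o(1)$ in the second. The test rejects whenever the conditions of Lemma 3.1 fail.

Let $p_j$ be the probability that the test accepts when the first $j$ vectors are planted and the others are uniform. Given a single instance, choose $j\in[m]$ uniformly and use the given labels as the $j$-th vector. Generate independent planted vectors before it and uniform vectors after it, and run the test. The advantage is

$$\frac1m\sum_{j=1}^m(p_j-p_{j-1})=\frac{p_m-p_0}{m}\ge\frac1{2m}.$$

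This proves the first statement.

Now let $f$ be XOR. We use the distinguisher just constructed for $\alpha/2$, decreasing $\epsilon$ if necessary. Cut $K=\lceil(\log\log N)^3\rceil$ disjoint instances of density $\lceil\log^{\alpha/2}N\rceil$ out of the input. In each of them, add to the labels the XOR values of a fresh uniform assignment. This gives $K$ independent planted instances or $K$ independent null instances.

Run the distinguisher on these instances, and also on $K$ null instances that we generate. Answer "planted" if the first acceptance frequency exceeds the second by at least half of the guaranteed advantage. By Hoeffding's inequality, the error is $\exp(-\Omega(K/(\log\log N)^2))=o(1)$. □

**COROLLARY 3.1** *Under Hypothesis 1.1 there is a constant $\epsilon>0$ such that Max-QAP has no $n^\epsilon$ approximation algorithm, even when both matrices are adjacency matrices of bipartite graphs.*

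**Randomized algorithms.** The corollary also excludes randomized algorithms that achieve the ratio with constant probability. Repeating each call $\lceil\log^2Z\rceil$ times and keeping the best solution makes all the calls in Theorem 3.1 succeed with probability $1-o(1)$.

## 4. Some Remarks on the Hypothesis and the Method

**Evidence for Hypothesis 1.1.** Kothari, Mori, O'Donnell and Witmer [13] show that sum-of-squares refutations of random $r$-XOR at density $\Delta$ need degree $\Omega(N/(\Delta^{2/(r-2)}\log\Delta))$. At our density this is $N/(\log N)^{2\alpha/(r-2)+o(1)}$. For small $\alpha$ or large $r$, it exceeds the exponent in Hypothesis 1.1 by almost a factor $\log N$. This is evidence against one class of algorithms only.

**Strength of the hypothesis.** Hypothesis 1.1 does not assert a $2^{\Omega(N)}$ lower bound, and a $2^{o(N)}$ algorithm for 3-SAT need not contradict it. It is nevertheless strong. An algorithm for 3-SAT with $N$ clauses that runs in time $2^{O(N(\log\log N)^2/\log N)}$ would refute it, since $O(N)$ of the equations already separate the two distributions.

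The MIT Hardness Group [16] argues for replacing ETH by a weaker hypothesis, which yields lower bounds of the form $2^{N^{1-\epsilon}}$. Our reduction does not reach that regime. Theorems 2.1 and 3.1 use no hypothesis. They show that any polynomial hardness of small games, whose tables need not be described by short formulas, passes to Max-QAP.

**Limits of the construction.** The overlap of $\mathcal A$ and $\mathcal B$ can be computed by trying all $k!=n^{O(\log\log n)}$ permutations. So the gap problems that we produce can be solved in slightly superpolynomial time, and a proof of NP-hardness would need a different construction. Whether the right exponent for Max-QAP is $1/2$ also remains open.

**The role of the bijection.** Section 2.2 uses the injectivity of $\varphi$ in an essential way. Without it, all of $G$ could be mapped onto a single edge of $H$. For this reason the proof gives no corresponding bound for Label Cover or for Densest $k$-Subgraph.

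## References

[1] M. Alekhnovich, More on average case vs approximation complexity, Proceedings of FOCS, 2003.

[2] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan, Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph, Proceedings of STOC, 2010.

[3] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan and Y. Zhou, Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph, Proceedings of SODA, 2012.

[4] M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, Journal of Computer and System Sciences, 47, 1993, 549-595.

[5] J. Bourgain, N. Katz and T. Tao, A sum-product estimate in finite fields, and applications, Geometric and Functional Analysis, 14, 2004, 27-57.

[6] E. Chlamtáč, M. Dinitz and Y. Makarychev, Minimizing the union: tight approximations for small set bipartite vertex expansion, Proceedings of SODA, 2017.

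[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, Tight lower bounds on graph embedding problems, Journal of the ACM, 64(3), 2017.

[8] J. Ding, H. Du and Z. Li, Low-degree hardness of detection for correlated Erdős–Rényi graphs, arXiv preprint, 2023.

[9] I. Dinur, Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[10] U. Feige, Relations between average case complexity and approximation complexity, Proceedings of STOC, 2002, 534-543.

[11] O. Goldreich, Candidate one-way functions based on expander graphs, ECCC Report TR00-090, 2000.

[12] W. T. Gowers, B. Green, F. Manners and T. Tao, On a conjecture of Marton, Annals of Mathematics, 201, 2025; arXiv:2311.05762.

[13] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, Sum of squares lower bounds for refuting any CSP, Proceedings of STOC, 2017; arXiv:1701.04521.

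[14] K. Makarychev, R. Manokaran and M. Sviridenko, Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm, ACM Transactions on Algorithms, 10(4), 2014; arXiv:1403.7721.

[15] P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph, Proceedings of STOC, 2017.

[16] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li and J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.

[17] D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover, Theory of Computing, 11, 2015, 221-235.

[18] V. Nagarajan and M. Sviridenko, On the maximum quadratic assignment problem, Mathematics of Operations Research, 34(4), 2009, 859-868.

[19] R. O'Donnell, J. Wright, C. Wu and Y. Zhou, Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs, Proceedings of SODA, 2014; arXiv:1401.2436.

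[20] A. Samorodnitsky, Low-degree tests at large distances, Proceedings of STOC, 2007.

[21] T. Tao and V. Vu, Additive Combinatorics, Cambridge University Press, 2006.
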